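\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,microtype,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{theoremalpha}{Theorem}
\renewcommand{\thetheoremalpha}{\Alph{theoremalpha}}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title[Binary Determinants and Sign-Spanned Certificates]{Determinants of Binary Matrices and the Order of Sign-Spanned Max-Cut Certificates}
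\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $D(n)=n^{n/2}2^{-n+o(n)}$ be the largest determinant of an $n\times n$ zero-one matrix. We prove that every integer of absolute value at most $D(n)/n^{O(\log n)}$ is the determinant of such a matrix. This was previously known only up to a constant times $2^n/n$. We also prescribe the cokernel, at a cost of logarithmically many rows per generator. As a consequence, we find the least order of an exact Max-Cut instance whose optimal cuts span the dual kernel and whose dual slack contains a given matrix. For a given matrix of fixed size, the answer is correct up to an additive logarithmic term. The same construction shows that the classical upper bounds for entries of inverse zero-one matrices and for weights of threshold functions are attained up to a factor $n^{O(\log n)}$, removing the exponential gap left by Alon and Vu.
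\end{abstract}

\maketitle

\section{Introduction}
Given a symmetric nonnegative weight matrix $W$ with zero diagonal, the Maximum Cut problem maximizes $\frac14\sum_{i\ne j}W_{ij}(1-x_ix_j)$ over sign vectors $x$. The relaxation of Goemans and Williamson \cite{GW} replaces $xx^\top$ by any positive semidefinite matrix with unit diagonal, and it is \emph{exact} if the two values agree. An exact instance has a unique optimal dual slack $Z^*$. This matrix is doubly nonnegative, and the maximum cuts are the sign vectors in its kernel.

Bhardwaj, Chen, and Narayanan \cite{BCN} call an exact instance \emph{sign-spanned} if these sign vectors span $\ker Z^*$. By repeating rows and columns, they embed any doubly nonnegative $Z$ with positive diagonal and rational kernel in the slack of such an instance \cite[Theorem~3.8]{BCN}. Repetition can be expensive: for $Z=vv^\top$ with $v=(1,H)^\top$, it needs more than $H$ vertices. They leave open how far the order can be reduced, and whether a related determinant bound at dual rank one is sharp.

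The obstruction to a small realization is a determinant. Call a matrix \emph{binary} if its entries are zero or one, and put
\[
D(n)=\max\{|\det A|:A\in\{0,1\}^{n\times n}\},\qquad
n_0(H)=\min\{n\ge2:D(n)\ge H\}.
\]
Then $D(n)=n^{n/2}2^{-n+o(n)}$ and $n_0(H)=(2+o(1))\log H/\log\log H$. Cramer's rule shows that the example above needs at least $n_0(H)$ vertices. For a converse, a binary matrix with a large determinant is not enough. The given integer $H$ has to be produced exactly.

This leads to the determinant spectrum problem, which asks which integers are determinants of binary matrices of order $n$. Metropolis \cite{Metropolis} and Craigen \cite{Craigen} showed that they need not form an interval, and small orders have been classified by computer \cite{Zivkovic}. For large $n$, Shah \cite{Shah} proved that all integers up to a constant times $2^n/n$ occur, improving a Fibonacci construction of Paseman. To our knowledge this was also the best lower bound on the number of distinct determinants. Our main result reaches the maximal determinant up to a quasi-polynomial factor.

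\begin{theoremalpha}[Determinants; Theorem~\ref{thm:groups} and Corollary~\ref{cor:spectrum}]\label{thm:A}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item For all large $n$, every integer of absolute value at most $D(n)\,n^{-C\log n}$ is the determinant of a binary matrix of order $n$.
\item Every abelian group of order $H$ with $g\ge1$ generators is the cokernel of a binary matrix of each order $n\ge n_0(H)+Cg\log n_0(H)$.
\end{enumerate}
\end{theoremalpha}

The second statement is what certificates of higher rank require. Let $Z$ be the Gram matrix of $y_1,\ldots,y_r$. If $\ker Z$ is rational, these vectors generate a lattice $\Gamma$. Define the \emph{height} $H(Z)$ to be the largest index in $\Gamma$ of a sublattice generated by $\rank Z$ independent vectors among the $y_i$. In the example, $H(Z)=H$.

\begin{theoremalpha}[Realization order; Proposition~\ref{prop:lower} and Theorem~\ref{thm:realization}]\label{thm:B}
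Let $Z$ be a doubly nonnegative matrix of order $r$ with positive diagonal and rational kernel, and put $n_0=n_0(H(Z))$. The least order of a sign-spanned exact Max-Cut instance whose slack contains $Z$ as a principal submatrix lies between
\[
n_0\qquad\text{and}\qquad n_0+O\bigl(r\log(n_0+r)\bigr).
\]
The upper bound is achieved by a connected instance whose slack has the same rank and the same cp-rank as $Z$.
\end{theoremalpha}

The construction also applies to two classical extremal problems. Let $\chi(n)$ be the largest absolute value of an entry in the inverse of a nonsingular binary matrix of order $n$. Matrices with nearly the largest possible inverse are the anti-Hadamard matrices of Graham and Sloane \cite{GS}. Let $\tau(n)$ be the least integer such that every threshold function on $\{0,1\}^n$ has a representation with integer weights of absolute value at most $\tau(n)$. The upper bound $\tau(n)\le(n+1)^{(n+1)/2}2^{-n}$ goes back to Muroga, Toda, and Takasu \cite{MTT}. H{\aa}stad \cite{Hastad} and Alon and Vu \cite{AV} came within an exponential factor of it; the latter obtained $n^{n/2}2^{-2n+o(n)}$ for both quantities.

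\begin{theoremalpha}[Inverses and threshold weights; Corollary~\ref{cor:inverse}]\label{thm:C}
We have
\[
D(n)\,n^{-O(\log n)}\le\chi(n)\le\tau(n)\le D(n).
\]
In particular, both $\chi(n)$ and $\tau(n)$ equal $n^{n/2}2^{-n+o(n)}$.
\end{theoremalpha}

The proofs treat a binary matrix as a presentation of an abelian group. Two facts are combined. First, every element of the group is a combination of the generators with polynomially bounded coefficients, so logarithmically many extra rows suffice to make it a generator or to set it to zero. A matrix whose cokernel has boundedly many generators can therefore be given any smaller determinant. Second, a sparse random perturbation of a matrix of maximal determinant, with a thin random border, can have such a cokernel while keeping nearly all of the determinant. Some change is needed, since the cokernel of a Hadamard matrix of order $n$ requires at least $n/2$ generators.

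Several ingredients come from earlier work. Appending subset sums to a cofactor vector is the device used in \cite{Shah}; in group language it is a Tietze transformation. The perturbation argument uses Odlyzko's bound for a subspace meeting the cube \cite{Odlyzko} and the usual union bound over supports of sparse null vectors, as in \cite{FKS}. We control all primes at once with the watch list of Nguyen and Wood \cite{NW}. They study cokernels of matrices with identically distributed entries, whereas we must perturb an unknown extremal matrix and keep its determinant. The passage from inverses to threshold weights follows \cite{Hastad,AV}.

\subsection{Notation and organisation}
Logarithms are natural unless a base is shown, and implied constants are absolute. We write $e_j$ for a coordinate vector, $\one$ and $J$ for the all-ones vector and matrix, and $\langle z_1,\ldots,z_h\rangle$ for a generated subgroup. For an integer matrix $A$ with $N$ columns, the \emph{cokernel} $G(A)$ is the quotient of $\ZZ^N$ by the row lattice of $A$. The images of $e_1,\ldots,e_N$ are its \emph{column generators}. If $A$ is square, then $G(A)$ is finite exactly when $A$ is nonsingular, and its order is $|\det A|$. Deleting a column of $A$ replaces $G(A)$ by its quotient by the corresponding column generator.

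A matrix is doubly nonnegative if it is positive semidefinite with nonnegative entries. Its cp-rank is the least number of rows in a nonnegative Gram factor, and is infinite if there is no such factor. Max-Cut instances have at least two vertices and no isolated vertex.

Section~\ref{sec:prelim} recalls the dual certificate and the growth of $D(n)$. Section~\ref{sec:presentations} shows how to present lattices by binary matrices, and Section~\ref{sec:random} constructs a large determinant with few generators. Section~\ref{sec:groups} combines them to prove Theorems~\ref{thm:A} and~\ref{thm:C}. Section~\ref{sec:maxcut} proves Theorem~\ref{thm:B}, and Section~\ref{sec:questions} lists what remains open. Appendix~\ref{app:paley} gives an explicit substitute for the random construction at prime orders.

\section{Certificates and maximal determinants}\label{sec:prelim}
The only fact about the semidefinite relaxation that we need is the description of exact instances by Gram factors.

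\begin{proposition}[{\cite[Propositions~2.1, 2.3 and~3.1]{BCN}}]\label{prop:certificate}
Let $Y$ have nonzero columns $y_1,\ldots,y_n$ with pairwise nonnegative inner products, and suppose that $\ker Y$ contains a sign vector. The weights $W_{ij}=4y_i^\top y_j$, $i\ne j$, define an exact instance with $Z^*=Y^\top Y$, and its maximum cuts are the sign vectors in $\ker Y$. Every exact instance has this form.
\end{proposition}

Such an instance has no isolated vertex: if $y_i$ were orthogonal to all other columns, then $Yx=0$ would give $x_i\|y_i\|^2=0$.

The value of $D(n)$ is unknown for most $n$. We use only its rate of growth, which converts a multiplicative loss in the determinant into an additive loss in the order. The lower estimate below is a standard random bordering argument; compare \cite{BOS}.

\begin{lemma}\label{lem:growth}
The function $D$ is nondecreasing, and for $n\ge2$,
\[
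\sqrt{n/12}\;D(n-1)\le D(n)\le nD(n-1),\qquad D(n)\le(n+1)^{(n+1)/2}2^{-n}.
\]
\end{lemma}
\begin{proof}
Direct sum with $[1]$ gives monotonicity, and expansion along a row gives $D(n)\le nD(n-1)$. The largest determinant of a sign matrix of order $n$ is $2^{n-1}D(n-1)$, so the last bound is Hadamard's inequality.

Let $S$ be a sign matrix of order $n$ with that determinant. Each row $u$ of $S^{-1}$ has inner product one with a column of $S$, so $\|u\|\ge n^{-1/2}$. For a uniform sign vector $y$ we have $\Ex(u^\top y)^4\le3\|u\|^4$, and H\"older's inequality gives $\Ex|u^\top y|\ge\|u\|/\sqrt3$. Hence some $y$ has $\|S^{-1}y\|_1\ge\sqrt{n/3}$. Border $S$ by the column $y$, a row of signs of $S^{-1}y$, and the corner entry $-1$. The absolute determinant is multiplied by $1+\|S^{-1}y\|_1$, so $2^nD(n)\ge2^{n-1}D(n-1)\sqrt{n/3}$.
\end{proof}

\section{Binary presentations of lattices}\label{sec:presentations}
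We first show that a few integer rows and columns can be absorbed into a binary matrix cheaply. If $A$ has $N$ columns and $S\subseteq\{1,\ldots,N\}$, the \emph{elementary extension} by $S$ appends a zero column and then the row $e_{N+1}+\sum_{j\in S}e_j$. The cokernel and the old column generators are unchanged. The new generator is minus the sum of those indexed by $S$. In particular, three extensions starting from a generator $z$ adjoin $-z$, $-z$, and $2z$.

\begin{lemma}\label{lem:binary}
Let $A$ be an integer matrix whose entries have absolute value less than $2^b$ and are binary outside $h$ rows and $g$ columns. There is a binary matrix $A'$, with at most $5b(g+h)$ additional rows and the same number of additional columns, and an isomorphism $G(A)\to G(A')$ that preserves the old column generators. Each new column generator is an integer combination of the old ones with coefficients of absolute value at most $2^b$.
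\end{lemma}
\begin{proof}
\emph{Exceptional rows.} Let $x$ be one of the $h$ rows, and obtain $x^{(i)}$ by rounding the entries of $x/2^i$ toward zero. Then $x^{(b)}=0$, $x^{(0)}=x$, and $x^{(i)}-2x^{(i+1)}$ has entries in $\{-1,0,1\}$. Let $S^+$ and $S^-$ be the positions of its positive and negative entries.

The extension by the empty set gives a generator representing $x^{(b)}$. Given a generator $z$ representing $x^{(i+1)}$, adjoin $-z$ twice and then extend by $S^+$. Next extend by the set consisting of these three new columns and $S^-$. The resulting generator represents $x^{(i)}$. After $4b+1$ extensions, some coordinate vector is congruent to $x$ modulo the new rows. Replacing the row $x$ by this coordinate vector does not change the row lattice.

\emph{Exceptional columns.} Let $z$ be the generator of one of the $g$ columns. With $3b$ extensions, adjoin $-2^iz$, $-2^iz$, and $2^{i+1}z$ for $0\le i<b$. In each remaining original row, replace the entry $c$ in this column by ones in the columns of the generators $\operatorname{sign}(c)2^iz$, where $2^i$ runs over the binary expansion of $|c|$. The row changes by an integer combination of new rows, so the row lattice is again unchanged. All rows are now binary.
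\end{proof}

The next proposition is used for every construction in the paper. The lattice $\Gamma$ may contain superexponentially many points of the unit cube, yet any one of them becomes a column generator at logarithmic cost.

\begin{proposition}[Presenting a lattice]\label{prop:lattice}
Let $B$ be a nonsingular binary matrix of order $m\ge2$. Let $\Gamma$ be a lattice with $\ZZ^g\subseteq\Gamma\subset\QQ^g$ and $\Gamma/\ZZ^g\cong G(B)$, and let $z_1,\ldots,z_h\in\Gamma\cap[-1,1]^g$. There is a binary $(N-g)\times N$ matrix $A$, where
\[
m\le N\le m+O\bigl((g+h)\log m\bigr),
\]
and an isomorphism $G(A)\cong\Gamma$ under which $h$ distinct columns have generators $z_1,\ldots,z_h$. All coordinates of all column generators have absolute value at most $3m^2(m+g+h)$.

If $h=g$, deleting those columns gives a square binary matrix with cokernel $\Gamma/\langle z_1,\ldots,z_g\rangle$.
\end{proposition}
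\begin{proof}
Lift the column generators of $G(B)\cong\Gamma/\ZZ^g$ to vectors $u_1,\ldots,u_m\in\Gamma\cap[0,1)^g$. For $x\in\ZZ^m$, the vector $u(x)=\sum_ix_iu_i$ is integral exactly when $x$ belongs to the row lattice of $B$. Each row $b_i$ of $B$ therefore gives an integer vector $u(b_i)\in[0,m]^g$.

For each $j$, choose $x_j\in\ZZ^m$ with $u(x_j)\equiv z_j\pmod{\ZZ^g}$. Write $x_j$ as a real combination of the rows of $B$ and subtract the integer parts of the coefficients. This keeps the congruence and puts $x_j$ in $[0,m]^m$. The integer vector $w_j=z_j-u(x_j)$ then has coordinates of absolute value at most $m^2+1$.

Consider the surjection $\ZZ^m\oplus\ZZ^g\oplus\ZZ^h\to\Gamma$ that sends $(x,w,a)$ to $u(x)+w+\sum_ja_jz_j$. Its kernel contains the $m+h$ vectors
\[
(b_i,-u(b_i),0)\quad(1\le i\le m),\qquad (x_j,w_j,-e_j)\quad(1\le j\le h).
\]
They generate the kernel. Indeed, the second family clears the last block of any kernel vector. The first block then lies in the row lattice of $B$ and is cleared by the first family. What remains has the form $(0,w,0)$ and maps to zero, so it is zero.

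The matrix with these rows thus has cokernel $\Gamma$, and its column generators lie in $[-1,1]^g$. It is binary outside $h$ rows and $g$ columns. Apply Lemma~\ref{lem:binary} with $b=\lceil\log_2(m^2+2)\rceil$, for which $2^b\le3m^2$.
\end{proof}

\section{Large determinants with few generators}\label{sec:random}
Proposition~\ref{prop:lattice} is efficient when $g$ is small, and $g$ is at least the minimum number of generators of $G(B)$. This section shows that a bounded number is compatible with a nearly maximal determinant.

\begin{theorem}\label{thm:seed}
There are absolute constants $g_0$ and $C_0$ such that, for all large $n$, some binary matrix $B$ of order $n$ has $|\det B|\ge D(n)\,n^{-C_0\log n}$ and a cokernel generated by $g_0$ elements.
\end{theorem}

For nonsingular $B$, the minimum number of generators of $G(B)$ is the largest nullity of $B$ modulo a prime. We will expose the rows of a random matrix one at a time and count those that fail to increase the rank.

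\subsection{Random rows and fixed subspaces}
Call a random vector in $\{0,1\}^n$ \emph{$\varepsilon$-noisy} if it is obtained from a base vector by selecting each coordinate independently with probability $\varepsilon$ and replacing the selected entries by independent fair bits. The base vector may be random, provided it is independent of the noise. Thus a uniform vector is $\varepsilon$-noisy for every $\varepsilon$. The \emph{weight} of a vector is its number of nonzero entries.

\begin{lemma}\label{lem:row}
Let $K\ne\{0\}$ be a subspace of $\FF^n$, where $\FF$ is a field. Let $b$ be $\varepsilon$-noisy and let $f$ be uniform on $\{0,1\}^n$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\Prob(b\perp K)\le(1-\varepsilon/2)^{\dim K}$ and $\Prob(f\perp K)\le2^{-\dim K}$.
\item If $K$ contains a vector of weight $s\ge1$, then $\Prob(b\perp K)\le1-\frac14\min\{1,\varepsilon s\}$. If also $\FF=\FF_\ell$ for a prime $\ell$, then $\Prob(f\perp K)\le\ell^{-1}+s^{-1/2}$.
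\item Let $0<\delta\le1$, and let $\rho\le\dim K$ be a positive integer. If all nonzero vectors of $K$ have weight greater than $\delta n$, then
$\Prob(b\perp K)\le2^{-\rho}+(2/\delta)^\rho e^{-\delta\varepsilon n/2}$.
\item If $U\subset\RR^n$ is a subspace of codimension $c\ge1$, then $\Prob\bigl(\dist(f,U)<\frac1{2\sqrt n}\bigr)\le2^{-c}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R$ be the set of selected coordinates, and write $\rk S$ for the dimension of the projection of $K$ to a coordinate set $S$. Choose $S\subseteq R$ with $|S|=\rk S=\rk R$. Once the entries outside $S$ are fixed, at most one assignment on $S$ is orthogonal to $K$. Therefore
\begin{equation}\label{eq:rk}
\Prob(b\perp K)\le\Ex\,2^{-\rk R}.
\end{equation}

(a) Fix a set $I$ with $|I|=\rk I=\dim K$ and use $\rk R\ge|R\cap I|$ in \eqref{eq:rk}. The case $\varepsilon=1$ gives the bound for $f$.

(b) With probability at least $1-e^{-\varepsilon s}\ge\frac12\min\{1,\varepsilon s\}$, the set $R$ meets the support of the given vector $v$, and then $\rk R\ge1$. This proves the first bound. For the second, Fourier inversion and H\"older's inequality give
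\[
\Prob(f^\top v=0)\le\frac1\ell\sum_{a\bmod\ell}\ \prod_{v_i\ne0}\Bigl|\cos\frac{\pi av_i}{\ell}\Bigr|
\le\frac1\ell\sum_{a\bmod\ell}\Bigl|\cos\frac{\pi a}\ell\Bigr|^s
\le\frac1\ell+\int_{\RR}e^{-\pi^2sx^2/2}\,dx,
\]
using $|\cos\pi x|\le e^{-\pi^2x^2/2}$ for $|x|\le\frac12$. The integral equals $\sqrt{2/(\pi s)}$.

(c) For each set $S$ with $|S|<\rho$, fix a nonzero $v_S\in K$ vanishing on $S$. Suppose $\rk R=j<\rho$, and choose $S\subseteq R$ as above. Every vector of $K$ vanishing on $S$ vanishes on $R$, so $R$ avoids the support of $v_S$. Hence
\[
\Prob(\rk R<\rho)\le\sum_{j<\rho}\binom nj\varepsilon^je^{-\delta\varepsilon n}
\le e^{-\delta\varepsilon n}\Bigl(\frac2\delta\Bigr)^\rho\sum_{j\ge0}\frac{(\delta\varepsilon n/2)^j}{j!}
=\Bigl(\frac2\delta\Bigr)^\rho e^{-\delta\varepsilon n/2}.
\]
Now apply \eqref{eq:rk}.

(d) In a $c\times n$ matrix whose rows span $U^\perp$, choose a column set $I$ whose minor has the largest absolute value. By Cramer's rule, $U^\perp$ has a basis $(u_i)_{i\in I}$ that restricts to the identity on $I$ and has entries in $[-1,1]$. If two distinct binary vectors $f,f'$ agree outside $I$, then $|u_i^\top(f-f')|=1$ for some $i$. Since $\|u_i\|\le\sqrt n$, they cannot both be at distance less than $1/(2\sqrt n)$ from $U$.
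\end{proof}

To use part (c), we must exclude null vectors of small weight modulo every prime. The uniform rows in the next lemma make the failure probability much smaller than the probability that the determinant stays large.

\begin{lemma}\label{lem:sparse}
There is an absolute constant $0<\delta<1$ for which the following holds for large $n$. Let $120\log n\le t\le n$, $\varepsilon=t/n$, $h=\lfloor n/4\rfloor$, and $k\le n/4$. Take $2h$ rows that are $\varepsilon$-noisy and $2k$ uniform rows, all independent. With probability at least $1-2^{1-k}$, there is no prime modulo which these rows have a common nonzero null vector of weight at most $\delta n$.
\end{lemma}
\begin{proof}
Choose $\delta\le1/25$ with $2\delta\log(4/\delta)\le1/40$. Split the rows into two batches, each containing $h$ noisy rows and $k$ uniform rows.

\emph{One field.} Fix a field and a set $I$ of $s$ coordinates, where $1\le s\le\delta n$. We bound the probability that a batch has a null vector with support exactly $I$. Expose its rows in order, and let $K$ be the space of null vectors of the earlier rows that are supported within $I$. On the event in question, $K$ always contains a vector of weight $s$, and fewer than $s$ rows reduce its dimension. Thus all rows outside some set of size $s$ are orthogonal to the current $K$. By Lemma~\ref{lem:row}(a)--(b), the probability is at most
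\[
p_s=\binom ns\Bigl(1-\tfrac14\min\{1,\varepsilon s\}\Bigr)^{h-s}2^{s-k}.
\]
Since $h-s\ge n/5$ and $2e^2<16$,
\[
\binom nsp_s\le2^{-k}(4n/s)^{2s}e^{-\min\{n,ts\}/20}.
\]
The factor $(4n/s)^{2s}$ is at most $e^{n/40}$ by the choice of $\delta$, and at most $e^{ts/40}$ by the lower bound on $t$. The right side is therefore at most $2^{-k}e^{-t/40}\le2^{-k}n^{-3}$, and
\begin{equation}\label{eq:sparse}
\sum_{1\le s\le\delta n}\binom nsp_s\le2^{-k}n^{-2}.
\end{equation}

\emph{All primes.} Apply \eqref{eq:sparse} over $\QQ$ to the first batch. Except with probability at most $2^{-k}$, every column set $I$ of size at most $\delta n$ has a nonzero minor of order $|I|$ in that batch. This minor has absolute value at most $n!$, so it has at most $n^2$ prime divisors. A common null vector with support $I$ can exist only modulo one of these primes. Condition on the first batch and apply the bound $p_s$ to the second, for each such set and prime. By \eqref{eq:sparse}, the total probability is at most $2^{-k}$.
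\end{proof}

\subsection{Perturbing an extremal matrix}
We use no structural information about matrices of maximal determinant. Multilinearity and maximality are enough to keep the determinant large.

\begin{proof}[Proof of Theorem~\ref{thm:seed}]
Take $\delta$ from Lemma~\ref{lem:sparse} and put $\rho=\lceil3\log_2n\rceil$. Fix an integer $C_1\ge120$ so large that $t=C_1\log n$ satisfies
\begin{equation}\label{eq:choice}
2^{-\rho}+(2/\delta)^\rho e^{-\delta t/2}\le n^{-2}
\end{equation}
for all large $n$. Put $\varepsilon=t/n$, $k=\lceil3t\rceil$, $m=n-3k$, and $h=\lfloor n/4\rfloor$. Note that $k\ge\rho$ and $m\ge2h$.

Let $A$ be a binary matrix of order $m$ with $\det A=D(m)$. Obtain $A'$ by replacing each entry of $A$, independently with probability $\varepsilon$, by a fair bit. Let $B$ be the matrix of order $n$ with leading block $A'$ and independent fair bits elsewhere. Its rows are independent. The upper $m$ rows are $\varepsilon$-noisy and the lower $3k$ rows are uniform.

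\smallskip\noindent\textbf{Step 1: Keep the determinant.}
The function $\varphi(\theta)=\det(A+\theta J)$ is affine. Since $J-A$ is binary, $\varphi(-1)\le D(m)=\varphi(0)$, and therefore $\varphi(\theta)\ge D(m)$ for $\theta\ge0$. By independence of the entries,
\[
\Ex\det A'=\det\bigl((1-\varepsilon)A+\tfrac\varepsilon2J\bigr)\ge(1-\varepsilon)^mD(m)\ge e^{-t}D(m),
\]
where the last inequality uses $m\le n-t$. Because $\det A'\le D(m)$ always, the event
\[
\mathcal D=\{\det A'\ge\tfrac12e^{-t}D(m)\}
\]
has probability at least $\frac12e^{-t}$.

Condition on upper rows for which $\mathcal D$ holds. By the Cauchy--Binet formula, they span a parallelepiped of volume at least $\det A'$. Add the lower rows one at a time. By Lemma~\ref{lem:row}(d), with probability at least $\prod_{c\ge1}(1-2^{-c})>\frac14$, each is at distance at least $1/(2\sqrt n)$ from the span of its predecessors. In that case Lemma~\ref{lem:growth} gives
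\begin{equation}\label{eq:det}
|\det B|\ge\tfrac12e^{-t}(2\sqrt n)^{-3k}D(n-3k)\ge D(n)\,n^{-O(\log n)}.
\end{equation}

\smallskip\noindent\textbf{Step 2: List the relevant primes.}
Now number the rows in a different order: first $2k$ lower rows, then the $m$ upper rows, and then the remaining $k$ lower rows. For a prime $\ell$, let $K_i(\ell)\subseteq\FF_\ell^n$ be the null space of the first $i$ rows. Say that row $i$ \emph{stalls at $\ell$} if it is orthogonal to $K_{i-1}(\ell)$. The nullity of $B$ modulo $\ell$ is the number of rows that stall at $\ell$.

If the first $i$ rows are independent over $\QQ$, let $\mathcal L_i$ be the set of primes modulo which they are dependent; otherwise let $\mathcal L_i$ be empty. This set is determined by the first $i$ rows. Its members divide a nonzero minor, so $|\mathcal L_i|\le n^2$. If $B$ is nonsingular and row $i$ stalls at $\ell$, then $\ell\in\mathcal L_i$.

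Let $\mathcal S$ be the event that, for every prime $\ell$, all nonzero vectors of $K_{2k+2h}(\ell)$ have weight greater than $\delta n$. By Lemma~\ref{lem:sparse},
\[
\Prob(\mathcal S\text{ fails}\mid\mathcal D)\le4\cdot2^{-k}e^t=o(1).
\]

\smallskip\noindent\textbf{Step 3: Count stalls among the first $n-k$ rows.}
Fix a prime $\ell$ and condition on the rows before row $j$. If $j\le2k+2h$, then $\dim K_{j-1}(\ell)\ge n/4$. By Lemma~\ref{lem:row}(a), row $j$ stalls with probability at most $e^{-t/8}\le n^{-2}$. If $2k+2h<j\le n-k$, then $\mathcal S$ is already determined and $\dim K_{j-1}(\ell)\ge k\ge\rho$. When $\mathcal S$ holds, Lemma~\ref{lem:row}(c) and \eqref{eq:choice} give the same bound $n^{-2}$.

Let $\mathcal T_1$ be the event that $\mathcal S$ holds and, for some $i$ and $\ell\in\mathcal L_i$, at least $C_1+4$ of the rows $i+1,\ldots,n-k$ stall at $\ell$. Summing over $i$, over $\ell$, and over the positions of these rows gives
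\[
\Prob(\mathcal T_1)\le n\cdot n^2\cdot(n\cdot n^{-2})^{C_1+4}=e^{-t}/n.
\]
Thus $\Prob(\mathcal T_1\mid\mathcal D)\le2/n$.

\smallskip\noindent\textbf{Step 4: Count stalls among the last $k$ rows.}
Condition on the first $n-k$ rows, which determine $\mathcal D$ and $\mathcal S$, and assume that $\mathcal S$ holds. Put $\pi_\ell=\ell^{-1}+(\delta n)^{-1/2}$. For $1\le c\le k$, the space $K_{n-c}(\ell)$ has dimension at least $c$ and contains a vector of weight greater than $\delta n$. By Lemma~\ref{lem:row}(a)--(b), given all earlier rows, row $n-c+1$ stalls at $\ell$ with probability at most
\[
\min\{2^{-c},\pi_\ell\}\le2^{-c/2}\pi_\ell^{1/2}.
\]
These bounds sum to at most $3\pi_\ell^{1/2}$. Hence, from any point of the exposure onward, the probability that twenty more rows stall at $\ell$ is at most $(9\pi_\ell)^{10}/20!$.

Let $\mathcal T_2$ be the event that $\mathcal S$ holds and, for some $i$ and $\ell\in\mathcal L_i$, at least twenty rows with index greater than $\max\{i,n-k\}$ stall at $\ell$. For primes $\ell\le\sqrt{\delta n}$ we have $\pi_\ell\le2/\ell$, and all such primes together contribute at most
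\[
\frac{18^{10}}{20!}\sum_{\ell\ge2}\ell^{-10}<10^{-5}.
\]
For larger primes, $\pi_\ell\le2(\delta n)^{-1/2}$. Summing over $i$ and $\ell\in\mathcal L_i$, they contribute $n^3\cdot O(n^{-5})$. Therefore $\Prob(\mathcal T_2\mid\mathcal D)\le10^{-5}+o(1)$.

\smallskip\noindent\emph{Conclusion.}
Given $\mathcal D$, inequality \eqref{eq:det} holds with probability greater than $\frac14$. So for large $n$ there is an outcome satisfying \eqref{eq:det} and $\mathcal S$, but neither $\mathcal T_1$ nor $\mathcal T_2$. This matrix $B$ is nonsingular. After the first stall at any prime, there are at most $C_1+3$ further stalls among the first $n-k$ rows and at most $19$ among the rest. Every nullity modulo a prime is thus at most $g_0=C_1+23$.
\end{proof}

\section{Realizing groups and determinants}\label{sec:groups}
We now apply Proposition~\ref{prop:lattice} twice. The first application links the cyclic factors of a cokernel into one copy of $\ZZ$ and then divides by a chosen integer. The second separates a cyclic group into prescribed factors.

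\begin{proposition}\label{prop:transfer}
Let $B$ be a nonsingular binary matrix of order $m\ge2$, and let $g\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $G(B)$ has $g$ generators and $1\le H\le|\det B|$, then $\ZZ/H\ZZ$ is the cokernel of a binary matrix of order $m+O(g\log m)$.
\item If $G(B)$ is cyclic, then every abelian group of order $|\det B|$ with $g$ generators is the cokernel of a binary matrix of order $m+O(g\log m)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Write $G(B)\cong\bigoplus_{j=1}^g\ZZ/d_j\ZZ$ with $d_j\ge1$. Let $\Gamma$ have the basis $\gamma_j=e_j/d_j$, so that $\Gamma/\ZZ^g\cong G(B)$. For $j<g$, put
\[
z_j=d_j\gamma_j-\gamma_{j+1}.
\]
The quotient of $\Gamma$ by these vectors is $\ZZ$, with $\gamma_j$ mapped to $d_1\cdots d_{j-1}$. Since $H\le d_1\cdots d_g$, there is a mixed-radix expansion $H=\sum_ja_jd_1\cdots d_{j-1}$ with integers $0\le a_j\le d_j$. Put $z_g=\sum_ja_j\gamma_j$. All $z_j$ lie in $[-1,1]^g$, and $\Gamma/\langle z_1,\ldots,z_g\rangle\cong\ZZ/H\ZZ$. Apply Proposition~\ref{prop:lattice}.

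(b) Write the given group as $\bigoplus_{j=1}^g\ZZ/H_j\ZZ$. Define
\[
\gamma_0=0,\qquad\gamma_j=(\gamma_{j-1}+e_j)/H_j\quad(1\le j\le g),
\]
and let $\Gamma$ have the basis $\gamma_1,\ldots,\gamma_g$. It contains each $e_j=H_j\gamma_j-\gamma_{j-1}$, and this triangular relation shows that $\ZZ^g$ has index $H_1\cdots H_g$. The quotient is generated by $\gamma_g$, so it is isomorphic to $G(B)$. The vector $\gamma_{j-1}$ lies in $[0,1]^g$ and is supported on the first $j-1$ coordinates. Hence $z_j=H_j\gamma_j=\gamma_{j-1}+e_j$ also lies in $[0,1]^g$. The quotient $\Gamma/\langle z_1,\ldots,z_g\rangle$ is the given group, and Proposition~\ref{prop:lattice} applies.
\end{proof}

\begin{theorem}[Cokernels]\label{thm:groups}
There is an absolute constant $C$ such that every abelian group of order $H$ with $g\ge1$ generators is the cokernel of a binary matrix of each order $n\ge n_0(H)+Cg\log n_0(H)$.
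\end{theorem}
\begin{proof}
Write $n_0=n_0(H)$. Lemma~\ref{lem:growth} gives $D(n_0+j)\ge(n_0/12)^{j/2}H$. For large $n_0$, the order $m=n_0+\lceil5C_0\log n_0\rceil$ therefore satisfies $D(m)\,m^{-C_0\log m}\ge H$. For bounded $n_0$, a sufficiently large constant $m$ does so. In both cases, Theorem~\ref{thm:seed} supplies a binary matrix of order $n_0+O(\log n_0)$ with absolute determinant at least $H$ and a cokernel generated by $g_0$ elements. Apply Proposition~\ref{prop:transfer}(a) with $g_0$ generators, and then Proposition~\ref{prop:transfer}(b). Direct sums with identity matrices give all larger orders.
\end{proof}

\begin{corollary}\label{cor:spectrum}
There is an absolute constant $C'$ such that, for all large $n$, every integer of absolute value at most $D(n)\,n^{-C'\log n}$ is the determinant of a binary matrix of order $n$. In particular, the number of distinct determinants is $D(n)\,n^{O(\log n)}$, where the exponent may have either sign, and hence is $n^{n/2}2^{-n+o(n)}$.
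\end{corollary}
\begin{proof}
By Lemma~\ref{lem:growth}, for $0\le j\le n-2$,
\begin{equation}\label{eq:convert}
1\le H\le D(n)\,n^{-j}\quad\Longrightarrow\quad n_0(H)\le n-j.
\end{equation}
Take $j=\lceil C\log n\rceil$ and apply Theorem~\ref{thm:groups} to $\ZZ/H\ZZ$. Exchanging two rows changes the sign, and the zero matrix gives zero. There are at most $2D(n)+1$ possible values in all.
\end{proof}

Keeping $1$ and $H$ together as column generators of $\ZZ$ produces a large entry in an inverse.

\begin{corollary}\label{cor:inverse}
There is an absolute constant $C''$ such that, for all large $n$, every positive integer $H\le D(n)\,n^{-C''\log n}$ is an entry of $M^{-1}$ for some binary matrix $M$ of order $n$ with $|\det M|=1$. Moreover, $\chi(n)\le\tau(n)\le D(n)$.
\end{corollary}
\begin{proof}
\emph{Inverse entries.} Theorem~\ref{thm:groups} gives a binary matrix with cokernel $\ZZ/H\ZZ$. Apply Proposition~\ref{prop:lattice} to it with $\Gamma=H^{-1}\ZZ$, $z_1=1/H$, and $z_2=1$, and then rescale $\Gamma$ to $\ZZ$. We obtain a binary $(N-1)\times N$ matrix $A$ with $G(A)=\ZZ$, where $N\le n_0(H)+O(\log n_0(H))$. After reordering columns, its vector $p$ of column generators has $p_1=1$ and $p_2=H$.

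Append the row $e_1^\top$ to form a square matrix $M$. Its cokernel is trivial, so $|\det M|=1$. Also $Mp=e_N$, so $p$ is the last column of $M^{-1}$. Use \eqref{eq:convert} and pad with an identity block.

\emph{From inverses to weights.} Let $M$ be any nonsingular binary matrix with rows $a_1,\ldots,a_n$, and let $c_1,\ldots,c_n$ be the entries in row $i$ of $M^{-1}$. Put $a_0=0$ and $c_0=-\sum_{j\ge1}c_j$. Then $\sum_{j\ge0}c_j=0$ and $\sum_{j\ge0}c_ja_j=e_i$. The points $a_0,\ldots,a_n$ are affinely independent, so some threshold function equals one at $a_j$ exactly when $c_j\ge0$. If $w^\top x\ge\theta$ is an integer representation of this function, then
\[
w_i=\sum_{j\ge0}c_j\bigl(w^\top a_j-\theta+\tfrac12\bigr)\ge\tfrac12\sum_{j\ge0}|c_j|\ge\max_j|c_j|.
\]
Thus $\chi(n)\le\tau(n)$.

\emph{The classical upper bound.} For a given threshold function, impose $w^\top x-\theta\ge0$ at its ones and $w^\top x-\theta\le-1$ at its zeros. These inequalities define a nonempty pointed polyhedron. Multiply a vertex by the absolute determinant of a defining system to obtain an integer solution. By Cramer's rule, each weight is, up to sign, the determinant of a binary matrix of order $n+1$ with an all-ones column. Replace every other column that begins with one by its complement, and expand along the first row. This bounds the weight by $D(n)$.
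\end{proof}

\section{The order of a sign-spanned realization}\label{sec:maxcut}
We return to Max-Cut. Throughout this section, $Z$ is doubly nonnegative of order $r$ and rank $d$, with positive diagonal and rational kernel. Its Gram vectors $y_1,\ldots,y_r$ generate a lattice $\Gamma$ of rank $d$. We number them so that $\langle y_1,\ldots,y_d\rangle$ has index $H(Z)$ in $\Gamma$.

The lower bound extends the cofactor argument of \cite[Proposition~8.2]{BCN} beyond rank one. It holds even if the realizing slack has larger rank than $Z$.

\begin{proposition}\label{prop:lower}
If the slack of a sign-spanned exact instance of order $n$ contains $Z$ as a principal submatrix, then $H(Z)\le D(n)$.
\end{proposition}
\begin{proof}
Write the slack as $Y^\top Y$, with $y_1,\ldots,y_r$ among the columns of $Y$. Changing signs of columns does not change the groups they generate, so we may assume $Y\one=0$. The kernel is then spanned by $\one$ and the binary vectors $(\one-x)/2$, where $x$ runs over its sign vectors. Choose a binary matrix $A$ whose rows are a basis of $\ker Y$.

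Extend $y_1,\ldots,y_d$ to a column basis $(y_i)_{i\in I}$ of $Y$, and delete the columns in $I$ from $A$. The remaining matrix $A'$ is square. It is nonsingular because no nonzero vector of $\ker Y$ is supported in $I$. Let $\Lambda$ be the group generated by all columns of $Y$. Then $\Lambda/\langle y_i:i\in I\rangle$ is a quotient of $G(A')$, and $\Gamma/\langle y_1,\ldots,y_d\rangle$ embeds in it. Hence $H(Z)\le|\det A'|\le D(n)$.
\end{proof}

For the upper bound, a binary presentation of $\Gamma$ provides enough relations. Its column generators may have negative inner products, however, so they must be moved into the cone generated by the original vectors.

\begin{theorem}[Realization]\label{thm:realization}
There is an absolute constant $C$ with the following property. Put $n_0=n_0(H(Z))$. For every $n\ge n_0+Cr\log(n_0+r)$, there is a connected sign-spanned exact instance of order $n$ whose slack contains $Z$ as a principal submatrix and has the same rank and cp-rank as $Z$. Its Gram vectors all belong to $\Gamma$.
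\end{theorem}
\begin{proof}
Let $\mathcal C$ be the cone of nonnegative combinations of $y_1,\ldots,y_r$. Any two vectors in $\mathcal C$ have a nonnegative inner product.

\smallskip\noindent\emph{Presenting the lattice.} Use coordinates in the basis $y_1,\ldots,y_d$. Then $\Gamma/\ZZ^d$ has order $H(Z)$ and is generated by $d$ elements. Maximality of the index and Cramer's rule put $y_1,\ldots,y_r$ in $[-1,1]^d$. Theorem~\ref{thm:groups} gives a binary matrix of order $n_0+O(d\log n_0)$ with cokernel $\Gamma/\ZZ^d$. Proposition~\ref{prop:lattice} now extends the original list to vectors $y_1,\ldots,y_N\in\Gamma$ satisfying $N-d$ independent binary relations, where
\[
N\le n_0+O\bigl(r\log(n_0+r)\bigr).
\]
All their coordinates have absolute value less than $2^\kappa$, for an integer $\kappa=O(\log(n_0+r))$.

\smallskip\noindent\emph{Moving the vectors into the cone.} Let $s=y_1+\cdots+y_d$, whose coordinates are all one. By elementary extensions, adjoin $-s$ and $s$, then the triples
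\[
-2^is,\quad-2^is,\quad2^{i+1}s\qquad(0\le i\le\kappa+\lceil\log_2N\rceil),
\]
and then further copies of $s$ until the list has $n-1$ members. The adjoined vectors sum to a nonnegative multiple of $s$. Their defining relations involve only each other and $y_1,\ldots,y_d$.

For $r<j\le N$, replace $y_j$ by $y_j+2^\kappa s$, which has positive coordinates. An original relation $a$ now evaluates to $q2^\kappa s$, where $q=\sum_{j>r}a_j\le N$. Restore it by placing a one at a copy of $-2^{\kappa+i}s$ for each term $2^i$ in the binary expansion of $q$.

We have $n-1-d$ binary relations, and they are independent. To check this, consider the linear map on coefficient vectors that fixes $e_j$ for $j\le r$, sends $e_j$ to $e_j+2^\kappa(e_1+\cdots+e_d)$ for $r<j\le N$, and sends the coordinate of an adjoined vector $cs$ to $c(e_1+\cdots+e_d)$. It takes the restored relations to the original ones and annihilates the defining relations of the extensions. The latter are independent because each introduces a new column. Since the list has rank $d$, our relations span all its real linear relations.

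\smallskip\noindent\emph{Obtaining sign vectors.} Let $\sigma$ be the sum of the list, and append $-\sigma$. The relations of the enlarged list are spanned by $\one$ and the binary vectors $(a,0)$, where $a$ runs over the relations just found. They are therefore spanned by the sign vectors $\one$ and $\one-2(a,0)$.

The vector $\sigma$ is $y_1+\cdots+y_r$ plus an element of $\mathcal C$. It has a positive inner product with each of $y_1,\ldots,y_r$, and hence with every nonzero element of $\mathcal C$. All $n$ vectors are thus nonzero and lie in $\mathcal C$ or $-\mathcal C$. Negate those in $-\mathcal C$, and let $Y$ have the resulting vectors as columns. Its kernel is still spanned by sign vectors. By Proposition~\ref{prop:certificate}, $Y^\top Y$ is the slack of a sign-spanned exact instance. The vertex of $\sigma$ is adjacent to all others, so the instance is connected.

Finally, $Y^\top Y=P^\top ZP$ for a nonnegative matrix $P$, and $Z$ is a principal submatrix of $Y^\top Y$. The first fact shows that rank and cp-rank do not increase, and the second that they do not decrease.
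\end{proof}

At dual rank one, a sign-spanned instance corresponds to a primitive positive integer vector $p$ whose orthogonal complement is spanned by sign vectors. Such a vector satisfies $\max_ip_i\le D(n-2)$ \cite[Proposition~8.2]{BCN}. Taking $Z=vv^\top$ with $v=(1,H)^\top$ in Theorem~\ref{thm:realization}, and using \eqref{eq:convert}, shows that every integer ratio of coordinates occurs up to nearly that bound.

\begin{corollary}\label{cor:normal}
There is an absolute constant $C$ such that, for all large $n$ and all integers $1\le H\le D(n)\,n^{-C\log n}$, some $p\in\ZZ_{>0}^n$ has $p_1=1$, $p_2=H$, and $p^\perp$ spanned by sign vectors.
\end{corollary}

\section{Conclusion and further questions}\label{sec:questions}
Up to logarithmically many rows, size is the only obstruction to an integer being a binary determinant. The same principle holds for cokernels with boundedly many generators, for entries of inverses, and for sign-spanned realizations of a matrix of fixed order.

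We have not shown that the factor $n^{O(\log n)}$ is necessary. It arises because the $O(\log n)$ rows used for bordering and for binary expansions contribute little to the determinant. It remains open whether every integer up to a constant fraction of $D(n)$ is a binary determinant, and whether $\tau(n)$ is within a polynomial factor of $D(n)$. Corollary~\ref{cor:normal} likewise does not decide whether the bound $D(n-2)$ is attained exactly beyond the orders enumerated in \cite{BCN}. For Theorem~\ref{thm:B}, the correct dependence on $r$ is unknown. Finally, Theorem~\ref{thm:seed} starts from a matrix of maximal determinant and is not an algorithm. The appendix gives a deterministic polynomial-time version, with a larger but subexponential loss at general orders.

\appendix
\section{An explicit family at prime orders}\label{app:paley}
At a prime order, one cyclic shift can replace the random perturbation. We add it to Paley's quadratic-residue matrix \cite{Paley}.

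\begin{proposition}\label{prop:paley}
Let $q\ge29$ be prime and let $\nu$ be a quadratic nonresidue modulo $q$. Let $B$ be the binary circulant whose first row is the indicator of the nonzero squares together with $\nu$. Then $G(B)$ is generated by three elements, and
\[
|\det B|\ge e^{-10}(q+1)^{(q+1)/2}2^{-q}.
\]
\end{proposition}
\begin{proof}
Put $\zeta=e^{2\pi i/q}$ and $q^*=(-1)^{(q-1)/2}q$. Let $\eta_+$ and $\eta_-$ be the sums of $\zeta^a$ over nonzero squares and over nonresidues. These Gauss periods are the two roots of $X^2+X+c$, where $c=(1-q^*)/4$.

\emph{Generators.} In the ring $R=\ZZ[x]/(x^q-1)$, let $\omega$ be the sum of $x^a$ over nonzero squares, and put $\xi=x^\nu$ and $\Sigma=\sum_{a=0}^{q-1}x^a$. Then $G(B)=R/(\omega+\xi)$. The element $\omega^2+\omega+c$ vanishes at every nontrivial $q$th root of unity, so it is an integer multiple of $\Sigma$. In the quotient, $\xi=-\omega$, and hence $\xi^2\in\langle1,\xi,\Sigma\rangle$. Since $\xi\Sigma=\Sigma$, this subgroup is closed under multiplication by $\xi$. The powers of $\xi$ generate $R$ additively, so the subgroup is the whole quotient.

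\emph{Determinant.} The eigenvalues of $B$ are $(q+1)/2$ and $\omega_j(1+z_j)$ for $1\le j<q$. Here $\omega_j$ is $\eta_+$ or $\eta_-$ according as $j$ is a square or not, and $z_j=\zeta^{\nu j}/\omega_j$. We have $|z_j|\le2/(\sqrt q-1)\le\frac12$, and
\[
\sum_j|z_j|^2\le6,\qquad
\sum_jz_j=\frac{\eta_-}{\eta_+}+\frac{\eta_+}{\eta_-}=\frac1c-2\ge-3.
\]
The inequality $\log|1+z|\ge\operatorname{Re}z-|z|^2$ for $|z|\le\frac12$ gives $\prod_j|1+z_j|\ge e^{-9}$. Also
\[
\prod_j|\omega_j|=|c|^{(q-1)/2}\ge\Bigl(\frac{q-1}4\Bigr)^{(q-1)/2}\ge e^{-1}\Bigl(\frac{q+1}4\Bigr)^{(q-1)/2}.
\]
Multiplying these bounds by $(q+1)/2$ proves the claim.
\end{proof}

\begin{corollary}
There are an absolute constant $C$ and a deterministic algorithm that, given a large $n$ and an integer $H$ with $|H|\le n^{n/2}2^{-n}e^{-Cn^{0.525}\log n}$, finds a binary matrix of order $n$ and determinant $H$ in time polynomial in $n$.
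\end{corollary}
\begin{proof}
For large $x$, the interval $[x-x^{0.525},x]$ contains a prime \cite{BHP}. We can therefore choose a prime $q\ge n-2n^{0.525}$ that leaves room for the $O(\log n)$ additional rows in Proposition~\ref{prop:transfer}(a). The ratio of consecutive values of $(j+1)^{(j+1)/2}2^{-j}$ is at most $\sqrt{j+1}$, so for a suitable $C$ the matrix of Proposition~\ref{prop:paley} has absolute determinant at least $|H|$. For $H\ne0$, apply Proposition~\ref{prop:transfer}(a), pad with an identity block, and correct the sign. The construction needs one Smith normal form with its transformation matrices, computable in polynomial time \cite{KB}, followed by rational linear algebra and binary expansions.
\end{proof}

\end{document}
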